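# Finite Sample Analysis of Distributionally Robust Optimization and Equilibrium Problems under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust problems whose distributional set is defined by $q$ moment conditions, with the moments estimated from $N$ independent samples. Suppose that the standardized vector of moment functions satisfies a Poincaré inequality with constant $\kappa$, and that $N\ge\kappa$. We prove that the expected Hausdorff distance in total variation between the sampled and the true sets is at most $C\log^2(eq)\sqrt{\kappa/N}$. The moment functions and the support are otherwise arbitrary, and no estimator can improve the factor $\sqrt{\kappa/N}$ over this class. The same bound controls the relative error of the worst case expectation for all nonnegative losses at once, so it covers every optimal solution and every robust Nash equilibrium. For log-concave data in $\mathbb R^d$, $\kappa$ is at most a constant times a squared Lipschitz constant. We give polynomial and nonpolynomial systems for which $q/d$ samples suffice, up to logarithms. The main tool is a two-sided comparison, in every norm, between Gaussian vectors and sums of independent vectors satisfying a Poincaré inequality.

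**Key Words.** Distributionally robust optimization, moment problem, Hoffman's lemma, Poincaré inequality, Gaussian comparison, robust Nash equilibrium

## 1 Introduction

Let $\xi$ be a random element of a set $\Xi$ with unknown distribution $P^*$. Let $\psi:\Xi\to\mathbb R^q$ be a vector of moment functions with mean $\mu=\mathbb E_{P^*}[\psi]$. We consider

$$\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathbb E_P[f(x,\xi)],\qquad \mathcal P:=\{P:\ \mathbb E_P[\psi]-\mu\in\mathcal K\},\tag{1.1}$$

where $P$ ranges over distributions on $\Xi$ and $\mathcal K$ is a convex set containing $0$. This format includes moment equalities, inequalities and matrix inequalities; see [10, 23] for models of this kind. In practice $\mu$ is replaced by a sample average $\mu_N$, which gives a set $\mathcal P_N$. How large must $N$ be for $\mathcal P_N$ to be a reliable substitute for $\mathcal P$?

Sun and Xu [22] proposed to answer this through a Hoffman lemma, which bounds the total variation distance between the two sets by a constant times $\|\mu_N-\mu\|$. Zhang, Xu and Zhang [24] and Liu, Pichler and Xu [16] developed the approach under Slater conditions. O'Donnell and Zhao [19] obtained a related bound on the discrete cube with a dimension-free constant. These results give the right dependence on $N$. However, the Euclidean error of the standardized moments has mean square $q/N$. A Euclidean error bound with a constant of order one therefore asks for one sample per moment condition.

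More is known for the first two moments. Delage and Ye [10] and So [21] construct confidence regions from matrix concentration inequalities, and $O(d)$ samples estimate the covariance matrix of a log-concave distribution in $\mathbb R^d$ [1]. These arguments rely on the semidefinite order. With a support constraint, higher moments or nonpolynomial $\psi$, the set of attainable moments generally has no such description.

We show that no description is needed. The sample size is controlled by the Poincaré constant $\kappa$ of the standardized vector $\psi(\xi)$. Our results are as follows.

- We identify a statistic $\Delta_N$ that bounds both the distance between $\mathcal P_N$ and $\mathcal P$ and the relative error of every nonnegative robust objective. For $N\ge\kappa$ we prove $\mathbb E\Delta_N\le C\log^2(eq)\sqrt{\kappa/N}$, with an exponential tail bound (Theorem 3.1). The dependence on $\kappa$ and $N$ is minimax optimal (Proposition 3.1).
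- We prove that a normalized sum of at least $C\kappa\log^2(eq)$ independent copies of an isotropic vector with Poincaré constant $\kappa$ has the same expected norm as a Gaussian vector, up to a factor $C\sqrt{\log(eq)}$. This holds for every norm, symmetric or not (Theorem 3.2).
- For isotropic log-concave data in $\mathbb R^d$ and standardized moment functions with Lipschitz constant $L$, we have $\kappa\le CL^2$. The smallest possible order of $L^2$ is $q/d$. If it is attained, the support has radius $O(\sqrt d)$ and the constraints are equalities, then for $N\ge CL^2$ the error is $\sqrt{q/(dN)}$ up to logarithms, from above and below (Theorem 4.1). In this regime each observation pays for $d$ moment conditions.
- We apply the bounds to mixtures, to polynomial moments of three classes of log-concave distributions, and to robust Nash games.

The closest predecessor of Theorem 3.2 is the Gaussian comparison for log-concave vectors. Its upper half is due to Eldan and Lehec [11] and its lower half to Bizeul and Klartag [3]. Both use stochastic localization. They do not apply here, because $\psi(\xi)$ is usually supported on a $d$-dimensional surface in $\mathbb R^q$ and is far from log-concave. The Wasserstein central limit theorem of [9] does apply, but its error $\sqrt{q\kappa/N}$ is too large for our purpose.

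Our proof uses three older ideas:

- applying the Poincaré inequality after subtracting a linear function, as in Johnson and Barron [13] (see also [8, 12]);
- the variance contraction produced by adding Gaussian noise [7, 15];
- the forward–backward decomposition of a reversible chain [17, 18].

The lower comparison comes from running the last two with the roles of the Gaussian vector and the sample sum exchanged.

We use the following notation. The Euclidean norm is $|\cdot|$, $G$ is a standard Gaussian vector in $\mathbb R^q$, and $\ell:=\log(eq)$. A random vector is *isotropic* if it has mean zero and identity covariance. A *gauge* is a convex, positively homogeneous function $h:\mathbb R^q\to[0,\infty)$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

## 2 The sampled problem

### 2.1 Definition of the problem

Let $\Xi$ be a measurable space, and let $\psi$ be measurable with finite covariance matrix $\Sigma$ under $P^*$. Given independent samples $\xi^1,\dots,\xi^N$ from $P^*$, put

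$$\mu_N:=\frac1N\sum_{i=1}^N\psi(\xi^i),\qquad \mathcal P_N:=\{P:\ \mathbb E_P[\psi]-\mu_N\in\mathcal K\}.\tag{2.2}$$

Membership of $\mathcal P$ or $\mathcal P_N$ includes integrability of $\psi$. Both sets are nonempty, since they contain $P^*$ and the empirical distribution respectively. Write

$$v(x):=\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)],\qquad v_N(x):=\sup_{P\in\mathcal P_N}\mathbb E_P[f(x,\xi)],$$

and let $\vartheta$ and $\vartheta_N$ be their infima over $X$.

We use $d_{TV}(P,Q):=\sup_A|P(A)-Q(A)|$ and write $\mathbb H_{TV}$ for the associated Hausdorff distance. All our bounds on $\mathbb H_{TV}(\mathcal P_N,\mathcal P)$ pass through measurable majorants or minorants, so its expectation may be read as an outer or an inner one.

We take $\Sigma$ to be invertible; Remark 2.1 deals with the singular case. Define

$$\phi:=\Sigma^{-1/2}(\psi-\mu),\qquad Z_i:=\phi(\xi^i),\qquad S_N:=N^{-1/2}\sum_{i=1}^NZ_i .$$

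The $Z_i$ are independent copies of the isotropic vector $Z:=\phi(\xi)$.

### 2.2 The Poincaré constant

Call $F:\mathbb R^q\to\mathbb R$ a *test function* if it is continuously differentiable with bounded gradient. The Poincaré constant $C_P(U)$ of a random vector $U$ is the least $a$ such that $\operatorname{Var}F(U)\le a\,\mathbb E|\nabla F(U)|^2$ for all test functions.

**Assumption 2.1** *$C_P(Z)\le\kappa$.*

Linear test functions show that $\kappa\ge1$. The assumption is unchanged by invertible affine transformations of $\psi$, and it does not require $Z$ to have a density. It does exclude discrete distributions, and some restriction of this kind is necessary. For instance, let $P^*$ be uniform on a set $\Xi$ of $q+1$ points, let $\psi$ list the indicators of $q$ of them, and let $\mathcal K=\{0\}$. Then $\mathbb H_{TV}(\mathcal P_N,\mathcal P)\ge1-N/(q+1)$.

We need two standard consequences of the Poincaré inequality. First, if $F$ is $1$-Lipschitz, then [2, Section 4.4]

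$$\operatorname{Prob}\big(F(U)>\mathbb EF(U)+t\sqrt{C_P(U)}\big)\le Ce^{-ct},\qquad t\ge 0.\tag{2.3}$$

Second, let $Y$ be a real variable with mean zero, variance one and $C_P(Y)\le4$. Applying the inequality to truncations of $y^2$ gives $\mathbb EY^4\le17$. Hölder's inequality then yields

$$\mathbb E|Y|\ge(\mathbb EY^4)^{-1/2}\ge1/5.\tag{2.4}$$

### 2.3 A Hoffman lemma with relative error

Define

$$\Lambda:=\{\lambda\in\mathbb R^q:\ 1+\langle\lambda,\phi(\xi)\rangle\ge0\ \text{ for all }\xi\in\Xi\},\qquad \Delta_N:=N^{-1/2}\max_{\lambda\in\Lambda}|\langle\lambda,S_N\rangle|.$$

The origin is interior to $\mathcal M:=\operatorname{conv}\phi(\Xi)$. Otherwise some nonzero linear function of $Z$ would be nonnegative with mean zero, contradicting isotropy. Since $-\Lambda$ is the polar of $\mathcal M$, the set $\Lambda$ is compact.

Equivalently, $\Delta_N$ is the least $\epsilon$ such that

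$$\Big|\frac1N\sum_{i=1}^Np(\xi^i)-\mathbb E_{P^*}[p]\Big|\le\epsilon\,\mathbb E_{P^*}[p]\tag{2.5}$$

for every $p\in\operatorname{span}\{1,\psi_1,\dots,\psi_q\}$ that is nonnegative on $\Xi$.

**Lemma 2.1** *The following assertions hold for every convex set $\mathcal K$ containing $0$.*

*(i) $\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le\Delta_N$.*

*(ii) If $\Delta_N<1$ and $f(x,\cdot)$ is nonnegative and measurable, then*

$$(1-\Delta_N)\,v(x)\le v_N(x)\le(1+\Delta_N)\,v(x).\tag{2.6}$$

When $\mathcal K=\{0\}$, no smaller number works in (2.6) for all losses, as one sees by taking $f=p$ in (2.5). So $\Delta_N$ is then exactly the largest relative error of the sampled problem.

**Proof of Lemma 2.1.** We may assume $\Delta_N<1$. Fix $\epsilon\in(\Delta_N,1)$. By the bipolar theorem, the points $\pm S_N/(\epsilon\sqrt N)$ are interior to the closure of $\mathcal M$, and hence belong to $\mathcal M$. Thus there are finitely supported distributions $R_\pm$ on $\Xi$ with

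$$\mathbb E_{R_\pm}[\psi]=\mu\pm(\mu_N-\mu)/\epsilon .$$

For $P\in\mathcal P$, let $P':=(1-\epsilon)P+\epsilon R_+$. Then $\mathbb E_{P'}[\psi]-\mu_N=(1-\epsilon)(\mathbb E_P[\psi]-\mu)\in\mathcal K$, so $P'\in\mathcal P_N$.

For $Q\in\mathcal P_N$, let $Q':=(Q+\epsilon R_-)/(1+\epsilon)$. Then $\mathbb E_{Q'}[\psi]-\mu=(\mathbb E_Q[\psi]-\mu_N)/(1+\epsilon)\in\mathcal K$, so $Q'\in\mathcal P$.

Both changes have size at most $\epsilon$ in total variation. Moreover $P'\ge(1-\epsilon)P$ and $Q'\ge Q/(1+\epsilon)$ as measures. Letting $\epsilon\downarrow\Delta_N$ proves both assertions. ■

**Remark 2.1** If $\Sigma$ is singular, define $\phi$ in coordinates on the range of $\Sigma$. Define $\Lambda$ using only those $\xi$ for which $\psi(\xi)-\mu$ lies in this range. These points carry all the mass of $P^*$, and the measures $R_\pm$ can be placed on them. Lemma 2.1 and Theorem 3.1 then hold as stated. In particular, no Slater condition has to be imposed.

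## 3 Finite sample analysis

Let $w:=\mathbb E\max_{\lambda\in\Lambda}\langle\lambda,G\rangle$ be the Gaussian width of $\Lambda$. The main result is the following.

**Theorem 3.1** *Let Assumption 2.1 hold.*

*(i) If $N\ge\kappa$, then $\mathbb E\Delta_N\le C\ell^2\sqrt{\kappa/N}$. Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le\Delta_N\le C\big(\ell^2+\log(1/\delta)\big)\sqrt{\kappa/N}.\tag{3.7}$$

*(ii) We have $w\le C\ell^{3/2}\sqrt\kappa$. If $N\ge C\kappa\ell^2$, then*

$$c\,w/\sqrt{\ell N}\le\mathbb E\Delta_N\le C\,w\sqrt{\ell/N}.$$

The idea is as follows. A nonnegative function with mean one has a nonnegative sample average, so the error in (2.5) is bounded on one side for every $N$. Once $S_N$ is comparable to a Gaussian vector, which is symmetric, the error is bounded on the other side too. What matters is how soon this comparison becomes valid.

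**Theorem 3.2** *Let $Z_1,Z_2,\dots$ be independent copies of an isotropic vector in $\mathbb R^q$ with Poincaré constant at most $\kappa$, and let $S_N=N^{-1/2}\sum_{i\le N}Z_i$. For every gauge $h$,*

$$\mathbb Eh(S_N)\le C\sqrt\ell\ \mathbb Eh(G)\qquad\text{if }N\ge\kappa,\tag{3.8}$$

$$\mathbb Eh(G)\le C\sqrt\ell\ \mathbb Eh(S_N)\qquad\text{if }N\ge C\kappa\ell^2.\tag{3.9}$$

The proof needs two lemmas. The first says that summation improves the Poincaré inequality and also produces an inequality in the opposite direction.

**Lemma 3.1** *In the setting of Theorem 3.2, the following hold for every $N\ge1$.*

*(i) $C_P(S_N)\le2+2\kappa/N$.*

*(ii) Let $V:=S_N+\sqrt{\kappa/N}\,G$, with $G$ independent of $S_N$. Then $|\mathbb E\nabla F(V)|^2\le2\operatorname{Var}F(V)$ for every test function $F$.*

**Proof.** Fix a test function $F$. Let $\mathbb E_i$ denote conditional expectation given $Z_1,\dots,Z_i$. Define $D_i:=\mathbb E_i\nabla F(S_N)$, and define $r_i$ by

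$$\mathbb E_iF(S_N)-\mathbb E_{i-1}F(S_N)=N^{-1/2}\langle D_{i-1},Z_i\rangle+r_i.\tag{3.10}$$

For fixed $Z_1,\dots,Z_{i-1}$, the remainder $r_i$ is a test function of $Z_i$. It has mean zero and gradient $N^{-1/2}(D_i-D_{i-1})$. Apply the Poincaré inequality for $Z_i$ and use the orthogonality of the increments of the martingale $(D_i)$. This gives

$$\sum_{i=1}^N\mathbb Er_i^2\le\frac\kappa N\sum_{i=1}^N\mathbb E|D_i-D_{i-1}|^2\le\frac\kappa N\,\mathbb E|\nabla F(S_N)|^2 .$$

By isotropy, the linear term in (3.10) has second moment $\mathbb E|D_{i-1}|^2/N$. By Jensen's inequality,

$$|\mathbb E\nabla F(S_N)|^2\le\mathbb E|D_{i-1}|^2\le\mathbb E|\nabla F(S_N)|^2 .$$

The second moments of the left hand side of (3.10) sum to $\operatorname{Var}F(S_N)$. Applying $(a+b)^2\le2a^2+2b^2$ to (3.10) and summing over $i$ proves (i). Solving (3.10) for the linear term and doing the same gives

$$|\mathbb E\nabla F(S_N)|^2\le2\operatorname{Var}F(S_N)+\frac{2\kappa}N\,\mathbb E|\nabla F(S_N)|^2.\tag{3.11}$$

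For (ii), let $s:=\sqrt{\kappa/N}$ and $\bar F(z):=\mathbb EF(z+sG)$. Gaussian integration by parts and Bessel's inequality give

$$s^2|\nabla\bar F(z)|^2=|\mathbb E[G\,F(z+sG)]|^2\le\operatorname{Var}F(z+sG).\tag{3.12}$$

Applying (3.11) to $\bar F$, we obtain

$$|\mathbb E\nabla F(V)|^2\le2\operatorname{Var}\big(\mathbb E[F(V)\mid S_N]\big)+2\,\mathbb E\operatorname{Var}\big(F(V)\mid S_N\big)=2\operatorname{Var}F(V).\qquad■$$

The second lemma turns a pair of such inequalities into a comparison of gauges.

**Lemma 3.2** *Let $U$ and $V$ be centered, square integrable random vectors in $\mathbb R^q$. Suppose that $C_P(U)\le a$, and that $|\mathbb E\nabla F(V)|^2\le b\operatorname{Var}F(V)$ for every test function $F$. Put $\rho:=ab/(1+ab)$. Then for every gauge $h$ and every integer $T\ge1$,*

$$\mathbb Eh(U)\le\mathbb Eh(V_1+\dots+V_T)+\rho^T\sqrt{2\pi\,\mathbb E|U|^2}\ \mathbb Eh(G),\tag{3.13}$$

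*where $V_1,\dots,V_T$ are independent copies of $V$.*

**Proof.** Take $U$ and $V$ independent and let $Y:=U+V$. For a test function $F$, put $g(u):=\mathbb EF(u+V)$. The two hypotheses give

$$\operatorname{Var}g(U)\le a\,\mathbb E|\nabla g(U)|^2\le ab\,\mathbb E\operatorname{Var}(F(Y)\mid U)=ab\big(\operatorname{Var}F(Y)-\operatorname{Var}g(U)\big).$$

Hence $\operatorname{Var}g(U)\le\rho\operatorname{Var}F(Y)$. Test functions are dense in $L^2$ of the law of $Y$. So the conditional expectation operator $A:F\mapsto g$, acting between the spaces of mean zero square integrable functions, satisfies $\|AA^*\|=\|A\|^2\le\rho$.

Construct a Markov chain $U_0,Y_1,U_1,\dots,Y_T,U_T$ as follows. Start with $U_0$ distributed as $U$. Set $Y_t:=U_{t-1}+V'_t$, where $V'_t$ is a copy of $V$ independent of the past. Then draw $U_t$ from the conditional law of $U$ given $Y=Y_t$. The transition operator of $(U_t)$ is $AA^*$. Applying its $T$-th power to the coordinate functions gives

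$$\mathbb E\big|\mathbb E[U_T\mid U_0]\big|^2\le\rho^{2T}\,\mathbb E|U|^2.\tag{3.14}$$

Each of the pairs $(U_{t-1},Y_t)$ and $(U_t,Y_t)$ has the law of $(U,Y)$. The chain therefore has the same law when read backwards. Consequently the vectors $V_t:=Y_t-U_t$ are independent copies of $V$, just as the $V'_t$ are.

Now $U_{t-1}-U_t=V_t-V'_t$, and each $V'_t$ is centered and independent of $U_0$. Summing over $t$ and conditioning on $U_0$ gives

$$U_0=\mathbb E[V_1+\dots+V_T\mid U_0]+\mathbb E[U_T\mid U_0].$$

Let $r:=\max_{|z|=1}h(z)$. Subadditivity of $h$, Jensen's inequality and (3.14) give

$$\mathbb Eh(U)\le\mathbb Eh(V_1+\dots+V_T)+r\rho^T\sqrt{\mathbb E|U|^2}.$$

Finally, $h$ is the support function of a compact convex set that contains $0$ and a vector $\lambda$ of length $r$. Thus $\mathbb Eh(G)\ge\mathbb E\langle\lambda,G\rangle_+=r/\sqrt{2\pi}$, and (3.13) follows. ■

**Proof of Theorem 3.2.** Let $T$ be the least integer with $(4/5)^T\sqrt{2\pi q}\le1/4$. Then $T\le C\ell$.

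For (3.8), apply Lemma 3.2 with $U=S_N$ and $V=G$. We may take $a=4$ by Lemma 3.1 (i), and $b=1$ by (3.12). Then $\rho=4/5$, and

$$\mathbb Eh(S_N)\le(\sqrt T+1/4)\,\mathbb Eh(G).$$

For (3.9), suppose $N\ge32T^2\kappa$ and put $n:=\lfloor N/T\rfloor$. Then $n\ge16T\kappa$ and $nT\ge N/2$. Apply Lemma 3.2 with $U=G$ and with $V$ distributed as $S_n+\sqrt{\kappa/n}\,G$. We may take $a=1$ by the Gaussian Poincaré inequality, and $b=2$ by Lemma 3.1 (ii). Then $\rho=2/3$. The sum of $T$ copies of $V$ has the law of $\sqrt T\,S_{nT}+\sqrt{T\kappa/n}\,G$. Hence

$$\mathbb Eh(G)\le\sqrt T\,\mathbb Eh(S_{nT})+\tfrac14\mathbb Eh(G)+\tfrac14\mathbb Eh(G).$$

Adding independent centered summands cannot decrease the expectation of a convex function, so $\sqrt{nT}\,\mathbb Eh(S_{nT})\le\sqrt N\,\mathbb Eh(S_N)$. Therefore $\mathbb Eh(G)\le2\sqrt{2T}\,\mathbb Eh(S_N)$. ■

**Proof of Theorem 3.1.** Consider the gauges

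$$h_-(z):=\max_{\lambda\in\Lambda}\langle\lambda,-z\rangle,\qquad h(z):=\max_{\lambda\in\Lambda}|\langle\lambda,z\rangle| .$$

By the definition of $\Lambda$ we have $h_-(Z_i)\le1$, so $h_-(S_M)\le\sqrt M$ for every $M$. Use (3.9) with $M=\lceil C\kappa\ell^2\rceil$ summands. By the symmetry of $G$,

$$w=\mathbb Eh_-(G)\le C\sqrt{\ell M}\le C\ell^{3/2}\sqrt\kappa .$$

Next, $\Delta_N=h(S_N)/\sqrt N$ and $w\le\mathbb Eh(G)\le2w$. Theorem 3.2 applied to $h$ gives the rest of (ii), and (3.8) gives the expectation bound in (i).

For the tail bound we estimate the Lipschitz constant of $h$. Let $n:=\lceil\kappa\rceil$ and $\lambda\in\Lambda$. The variable $\langle\lambda,S_n\rangle$ is centered and at least $-\sqrt n$, so its mean absolute value is at most $2\sqrt n$. By Lemma 3.1 (i) and (2.4), this mean absolute value is at least $|\lambda|/5$. Thus $|\lambda|\le15\sqrt\kappa$, and $h$ is $15\sqrt\kappa$-Lipschitz. Since $C_P(S_N)\le4$, inequality (2.3) and Lemma 2.1 give (3.7). ■

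Combining Theorem 3.1 with (2.6) gives the guarantee for problem (1.1).

**Corollary 3.1** *Let Assumption 2.1 hold, let $\epsilon,\delta\in(0,1)$, and suppose that*

$$N\ge C\kappa\big(\ell^2+\log(1/\delta)\big)^2/\epsilon^2 .$$

*With probability at least $1-\delta$, the following holds simultaneously for all $\mathcal K$, all feasible sets $X$ and all nonnegative losses $f$ that are measurable in $\xi$. We have $(1-\epsilon)\vartheta\le\vartheta_N\le(1+\epsilon)\vartheta$, and every minimizer $x_N$ of $v_N$ satisfies*

$$v(x_N)\le\frac{1+\epsilon}{1-\epsilon}\,\vartheta .$$

The loss need not be bounded, continuous or convex, and it may be chosen after seeing the data. In particular, worst case probabilities of arbitrarily rare events are estimated with relative error $\epsilon$.

The next proposition shows that no method of estimating $\mathcal P$ can improve the factor $\sqrt{\kappa/N}$.

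**Proposition 3.1** *Let $N\ge\kappa\ge16$, $\Xi=[0,\infty)$, $\psi(\xi)=\xi$ and $\mathcal K=\{0\}$. For every estimator $\widehat{\mathcal P}$ based on $N$ samples, there is a distribution $P^*$ satisfying Assumption 2.1 such that*

$$\operatorname{Prob}\Big(\mathbb H_{TV}(\widehat{\mathcal P},\mathcal P)\ge\tfrac1{10}\sqrt{\kappa/N}\Big)\ge\tfrac14 .$$

**Proof.** Let $E$ be a standard exponential variable, for which $C_P(E)=4$ [2, Section 4.4]. For $a\in(0,1)$, let $P_a$ be the law of $(E-\log(1/a))_+$. This is a mixture of a point mass at zero and the exponential law, with weight $a$ on the latter. It has mean $a$, variance at least $a$, and Poincaré constant at most $4$. So it satisfies Assumption 2.1 with constant $4/a$.

Take $a:=4/\kappa$, $\epsilon:=\frac14\sqrt{\kappa/N}$ and $b:=(1+\epsilon)a$. The relative entropy of $P_b$ with respect to $P_a$ is at most

$$\frac{(b-a)^2}{a(1-a)}\le2a\epsilon^2=\frac1{2N}.$$

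By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation.

A distribution on $\Xi$ with mean $a$ puts mass at most $a/b$ at the point $b$, whereas the point mass at $b$ has mean $b$. The two distributional sets are therefore at distance at least $1-a/b\ge\frac15\sqrt{\kappa/N}$. An estimator cannot be strictly within half this distance of both sets. Hence its two failure probabilities sum to at least $1/2$. ■

## 4 Approximation of specific distributional sets

We now bound $\kappa$ in concrete cases. We use the Kannan–Lovász–Simonovits (KLS) inequality, a proof of which is presented in [4]. It states that for every log-concave random vector $\xi$ in $\mathbb R^d$ and every locally Lipschitz $F$,

$$\operatorname{Var}F(\xi)\le C\,\|\operatorname{Cov}(\xi)\|_{op}\ \mathbb E|\nabla F(\xi)|^2.\tag{4.15}$$

Section 3 does not depend on this result. Using the earlier bound of Klartag [14] instead would multiply the estimates of $\kappa$ below by $\log(ed)$.

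### 4.1 Lipschitz moment conditions

**Theorem 4.1** *Let $\Xi\subset\mathbb R^d$, let $P^*$ be isotropic and log-concave, and let $\phi$ be $L$-Lipschitz on $\Xi$.*

*(i) Assumption 2.1 holds with $\kappa=CL^2$. Moreover $L^2\ge cq/d$.*

*(ii) Suppose also that $\mathcal K=\{0\}$ and that $\Xi$ lies in a ball of radius $R\sqrt d$. Then for $N\ge CL^2$,*

$$\frac{c\,q}{RLd\sqrt{\ell N}}\le\mathbb E\,\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le\frac{C\ell^2L}{\sqrt N}.\tag{4.16}$$

Isotropy is only a choice of affine coordinates for $\xi$. If $R$ is bounded and $L^2$ is of order $q/d$, both sides of (4.16) equal $\sqrt{q/(dN)}$ up to powers of $\ell$.

**Proof of Theorem 4.1.** Part (i). By Kirszbraun's theorem, extend $\phi$ to an $L$-Lipschitz map on $\mathbb R^d$. Applying (4.15) to $F\circ\phi$ gives $C_P(Z)\le CL^2$. Applying it to each coordinate of $\phi$ gives

$$q\le C\,\mathbb E\|\nabla\phi\|_F^2\le CdL^2,$$

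where $\|\cdot\|_F$ is the Frobenius norm.

Part (ii). The upper bound is Theorem 3.1. For the lower bound, consider the gauge

$$h(z):=\sup_{\xi,\xi'\in\Xi}\langle z,\phi(\xi)-\phi(\xi')\rangle .$$

For $Q\in\mathcal P_N$ and $P\in\mathcal P$,

$$|S_N|^2/\sqrt N=\big\langle S_N,\ \mathbb E_Q[\phi]-\mathbb E_P[\phi]\big\rangle\le h(S_N)\,d_{TV}(P,Q).$$

Taking square roots and using the Cauchy–Schwarz inequality gives

$$(\mathbb E|S_N|)^2\le\sqrt N\ \mathbb Eh(S_N)\ \mathbb E\,\mathbb H_{TV}(\mathcal P_N,\mathcal P).$$

By Lemma 3.1 (i) and (2.4), each coordinate of $S_N$ has mean absolute value at least $1/5$. Jensen's inequality then gives $\mathbb E|S_N|\ge\sqrt q/5$.

Let $G_d$ be a standard Gaussian vector in $\mathbb R^d$. The Sudakov–Fernique inequality gives

$$\mathbb Eh(G)\le2L\,\mathbb E\sup_{\xi\in\Xi}\langle G_d,\xi\rangle\le2LRd .$$

By (3.8), $\mathbb Eh(S_N)\le C\sqrt\ell\,LRd$. Combining these estimates proves the lower bound. ■

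**Example 4.1** Let $\xi$ be standard Gaussian in $\mathbb R^d$, and let $\psi_i(\xi)=|\langle a_i,\xi\rangle|$ for unit vectors $a_1,\dots,a_q$. The moment conditions prescribe the mean absolute deviations of $q$ portfolios. Suppose that, for some even integer $r\ge2$,

$$\sum_ia_ia_i^T\preceq\gamma I,\qquad|\langle a_i,a_j\rangle|^r\le\frac1{2q}\quad(i\ne j).$$

Then $\psi$ is $\sqrt\gamma$-Lipschitz. Let $c_m$ be the normalized Hermite coefficients of $|t|$, so that $c_r\ne0$. We have $\Sigma_{ij}=\sum_{m\ge1}c_m^2\langle a_i,a_j\rangle^m$. Every term of this series is a positive semidefinite matrix. By diagonal dominance, the $r$-th term is at least $c_r^2I/2$. The Gaussian Poincaré inequality therefore allows $\kappa=2\gamma/c_r^2$.

For random directions with $d\le q\le d^s$ and $d$ large, the conditions hold with high probability, with $\gamma=O(q/d)$ and $r$ depending only on $s$. At fixed accuracy, $O_s(\ell^4q/d)$ samples then suffice for all $q$ conditions together.

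### 4.2 Mixture distributions

A distribution with several well separated modes has a large Poincaré constant. The relative form (2.5) allows us to treat the modes one at a time.

**Proposition 4.1** *Let $P^*=\sum_{j=1}^J\alpha_jP_j$ with all $\alpha_j\ge\alpha$. Suppose that each $P_j$, standardized by its own mean and invertible covariance of $\psi$, satisfies Assumption 2.1. Let $\delta\in(0,1)$ and*

$$\epsilon:=C\big(\ell^2+\log(J/\delta)\big)\sqrt{\kappa/(\alpha N)} .$$

*If $\epsilon\le1$, then $\Delta_N\le\epsilon$ with probability at least $1-\delta$.*

**Proof.** Let $N_j$ be the number of samples drawn from $P_j$. By Chernoff's bound, $|N_j/(\alpha_jN)-1|\le\epsilon/3$ for all $j$, except with probability $2Je^{-\alpha N\epsilon^2/27}\le\delta/2$. On this event $N_j\ge2\alpha N/3\ge\kappa$.

Condition on the component labels. By Theorem 3.1 and a union bound, (2.5) holds with $\epsilon/3$ within every component, except with probability $\delta/2$. Summing over the components, the sample average of each admissible $p$ lies between $(1-\epsilon/3)^2\,\mathbb E_{P^*}[p]$ and $(1+\epsilon/3)^2\,\mathbb E_{P^*}[p]$. This implies (2.5) with $\epsilon$. ■

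The labels are used only in the proof and need not be observed.

### 4.3 Mean, covariance and higher moments

Let $\psi$ list all monomials of degrees $1,\dots,k$ in $d$ variables, so that $q$ is of order $d^k$. For $k=2$ this covers the limiting mean–covariance set studied in [22, Section 4.3], now with an arbitrary support constraint. Polynomials are not globally Lipschitz, so a truncation is needed.

**Theorem 4.2** *Let $P^*$ be isotropic and log-concave on $\mathbb R^d$, and let $\Xi$ be any Borel set with $P^*(\Xi)=1$. Assume one of the following:*

*(a) the coordinates of $\xi$ are independent;*

*(b) $P^*$ is invariant under changes of sign of the coordinates;*

*(c) $P^*$ has density $e^{-W}$, where $W\in C^2(\mathbb R^d)$ and $\nabla^2W\preceq\beta I$.*

*Then there is a constant $C_1$, depending only on $k$ and in case (c) on $\beta$, such that for $N\ge C_1d^{k-1}$,*

$$\mathbb E\,\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le\mathbb E\Delta_N\le C_1\log^2(ed)\sqrt{d^{k-1}/N}.\tag{4.17}$$

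*If in addition $\mathcal K=\{0\}$ and $|\xi|\le R\sqrt d$ on $\Xi$, then for $N\ge C_2d^{k-1}$,*

$$\mathbb E\,\mathbb H_{TV}(\mathcal P_N,\mathcal P)\ge C_2^{-1}\sqrt{d^{k-1}/(N\log(ed))},$$

*where $C_2$ may also depend on $R$.*

The proof is in the appendix. Case (b) includes the uniform distributions on all $\ell_p$ balls. The saving of one power of $d$ is consistent with Blekherman's volume estimates for nonnegative forms on the sphere [5]. We have not proved (4.17) for every log-concave distribution, and we do not claim that the powers of the logarithm in this paper are optimal.

## 5 Robust equilibrium problem

We turn to the game of [22, Section 5]. There are $m$ players. Player $i$ chooses $y_i\in Y_i$ and has a nonnegative loss $f_i(y,\xi)$ that is measurable in $\xi$.

Each player has its own moment system, with at most $q$ moment functions, and its own independent and identically distributed sample of size $N$. These define sets $\mathcal P_i$ and $\mathcal P_i^N$ as in (1.1) and (2.2). The samples of different players may be dependent or identical. Put

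$$v_i(y):=\sup_{P\in\mathcal P_i}\mathbb E_P[f_i(y,\xi)],\qquad v_i^N(y):=\sup_{P\in\mathcal P_i^N}\mathbb E_P[f_i(y,\xi)].$$

For $\tau\ge1$, call $y$ a *$\tau$-equilibrium* of the true game if

$$v_i(y)\le\tau\inf_{z\in Y_i}v_i(z,y_{-i}),\qquad i=1,\dots,m.$$

Define $\tau$-equilibria of the sampled game in the same way, using $v_i^N$. Robust Nash equilibria are the case $\tau=1$.

**Theorem 5.1** *Suppose that every player's moment system satisfies Assumption 2.1. Let $\epsilon,\delta\in(0,1)$ and*

$$N\ge C\kappa\big(\ell^2+\log(m/\delta)\big)^2/\epsilon^2 .$$

*With probability at least $1-\delta$, for every $\tau\ge1$, each $\tau$-equilibrium of either game is a $\tau\frac{1+\epsilon}{1-\epsilon}$-equilibrium of the other.*

The sample size does not depend on the strategy sets or on the number of equilibria, and the game need not be monotone.

**Proof.** By Theorem 3.1 and a union bound, every player has $\Delta_N\le\epsilon$ with probability at least $1-\delta$. On this event, let $y$ be a $\tau$-equilibrium of the sampled game. For every $i$ and $z\in Y_i$, inequality (2.6) gives

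$$(1-\epsilon)v_i(y)\le v_i^N(y)\le\tau\,v_i^N(z,y_{-i})\le\tau(1+\epsilon)\,v_i(z,y_{-i}).$$

Conversely, if $y$ is a $\tau$-equilibrium of the true game, then

$$v_i^N(y)\le(1+\epsilon)v_i(y)\le\tau(1+\epsilon)\,v_i(z,y_{-i})\le\tau\frac{1+\epsilon}{1-\epsilon}\,v_i^N(z,y_{-i}).\qquad■$$

## 6 Appendix

In this appendix constants may depend on $k$ and $\beta$. All polynomials have degree at most $k$, and $\|\cdot\|_s$ is the norm of $L^s(P^*)$. We use two known results for isotropic log-concave distributions. By [6], every nonzero polynomial $p$ satisfies

$$\|p\|_4\le C\|p\|_1,\qquad P^*\big(|p|\le t\|p\|_2\big)\le Ct^{1/k}\quad(t>0).\tag{6.18}$$

By [20],

$$P^*\big(|\xi|>Ct\sqrt d\big)\le e^{-t\sqrt d}\quad(t\ge1).\tag{6.19}$$

**Proof of Theorem 4.2.** *Step 1.* We show that for every unit vector $u$ and every polynomial $p$,

$$\|\partial_up\|_2\le C\|p\|_2.\tag{6.20}$$

An isotropic log-concave density on the line is bounded below on a fixed interval around zero, and its moments are bounded. Comparing norms of coefficients and rescaling, a log-concave variable $Y$ with variance $s^2$ satisfies

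$$s^2\,\mathbb E\,r'(Y)^2\le C\operatorname{Var}r(Y)\tag{6.21}$$

for every univariate polynomial $r$. We apply this to the conditional distributions of $\xi$ on parallel lines.

In case (c), the Cramér–Rao inequality gives $s^2\ge1/\beta$ on every line, and (6.20) follows.

In case (a),

$$\|\partial_up\|_2^2\le\sum_j\|\partial_jp\|_2^2\le C\sum_j\mathbb E\operatorname{Var}(p\mid\xi_{-j})\le Ck\|p\|_2^2 .$$

The last inequality holds because each product of orthogonal polynomials in the expansion of $p$ involves at most $k$ coordinates.

In case (b), the conditional variance along the $j$-th axis is $s_j^2=\mathbb E[\xi_j^2\mid\xi_{-j}]$. It has mean one and bounded second moment. By the Paley–Zygmund inequality, $s_j^2\ge1/2$ with probability at least some $c_0>0$. By (6.18), $|\partial_jp|\ge c\|\partial_jp\|_2$ outside an event of probability $c_0/2$. Hence (6.21) gives

$$\|\partial_jp\|_2^2\le C\,\mathbb E[s_j^2(\partial_jp)^2]\le C\|p\|_2^2 .$$

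To pass to a general direction, write $p=\sum_Sp_S$, where $p_S$ is odd in the coordinates in $S$ and even in the others. These components are orthogonal, and they vanish for $|S|>k$. The component of $\partial_up$ with index $S$ is $\sum_ju_j\partial_jp_{S\triangle\{j\}}$. By the Cauchy–Schwarz inequality, its squared norm is at most

$$C\sum_{j\notin S}\|p_{S\cup\{j\}}\|_2^2+C(k+1)\sum_{j\in S}u_j^2\,\|p_{S\setminus\{j\}}\|_2^2 .$$

Summing over $S$ gives at most $C(2k+1)\|p\|_2^2$, which proves (6.20).

*Step 2.* We show that for all $x\in\mathbb R^d$,

$$|\nabla p(x)|\le C(\sqrt d+|x|)^{k-1}\,\|p-\mathbb E_{P^*}[p]\|_2.\tag{6.22}$$

Let $K_j(y)$ be the maximum of $r(y)^2$ over polynomials $r$ of degree at most $j$ with $\|r\|_2=1$. This is the sum of the squares of an orthonormal basis at $y$. So $\mathbb EK_j(\xi)$ is the dimension of that space, which is at most $(2d)^j$. By Markov's inequality there is a point $y$ with $|y|^2\le Cd$ and $K_j(y)\le Cd^j$ for all $j\le k$.

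Write $x-y=te$ with $|e|=1$ and $t\ge0$. For a unit vector $u$, Taylor's formula gives

$$\partial_up(x)=\sum_{j=0}^{k-1}\frac{t^j}{j!}\,\partial_e^j\partial_up(y).$$

The polynomial $\partial_e^j\partial_up$ has degree at most $k-1-j$, and by (6.20) its norm is at most $C\|p\|_2$. Its value at $y$ is therefore at most $Cd^{(k-1-j)/2}\|p\|_2$ in absolute value. Applying this to $p-\mathbb E_{P^*}[p]$ proves (6.22).

If $|\xi|\le R\sqrt d$ on $\Xi$, then (6.22) shows that $\phi$ is Lipschitz on $\Xi$ with constant $L=C(1+R)^{k-1}d^{(k-1)/2}$. Since $q\ge d^k/k!$, the lower bound follows from Theorem 4.1 (ii).

*Step 3.* It remains to prove (4.17). Let $B$ be the centered ball of radius $R_0\sqrt d$, and put $\eta:=P^*(\mathbb R^d\setminus B)$ and $P':=P^*(\,\cdot\mid B)$. Define $\xi':=\xi$ if $\xi\in B$, and otherwise let $\xi'$ be an independent draw from $P'$. Then $\xi'$ has law $P'$. If $\eta\le1/2$, then (6.18) gives, for every polynomial $p$,

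$$\mathbb E\big(p(\xi)-p(\xi')\big)^2\le2\sqrt\eta\,\|p\|_4^2+4\eta\|p\|_2^2\le C\sqrt\eta\,\|p\|_2^2 .$$

By (6.19) and $q\le(2d)^k$, we can choose $R_0$, depending only on $k$, so that $\eta\le1/2$ and the right hand side is at most $\|p\|_2^2/(4q)$. Applying the inequality to centered polynomials gives two consequences:

$$\mathbb E|\phi(\xi)-\phi(\xi')|^2\le\tfrac14,\qquad\operatorname{Var}_{P'}(p)\ge\tfrac14\operatorname{Var}_{P^*}(p).\tag{6.23}$$

By (6.22) and (6.23), the moment map standardized under $P'$ is $Cd^{(k-1)/2}$-Lipschitz on $B$. The distribution $P'$ is log-concave with covariance at most $2I$. By (4.15), it satisfies Assumption 2.1 with $\kappa=Cd^{k-1}$.

Apply the coupling independently to each sample, and let $\Delta_N'$ be the statistic defined by (2.5) for the resulting sample from $P'$. For $N\ge Cd^{k-1}$, Theorem 3.1 gives

$$\mathbb E\Delta'_N\le C\log^2(ed)\sqrt{d^{k-1}/N}.$$

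Now let $\lambda\in\Lambda$ and $p:=1+\langle\lambda,\phi\rangle$. Then $\|p\|_1=1$, so $\mathbb E_{P'}[p]\le2$, and $|\lambda|\le\|p\|_2\le C$ by (6.18). Write $E_i:=\phi(\xi^i)-\phi((\xi^i)')$. Splitting the sample error of $p$ gives

$$\Delta_N\le2\Delta_N'+C\,\Big|\frac1N\sum_{i=1}^N(E_i-\mathbb EE_i)\Big| .$$

By (6.23), the last term has expectation at most $C/\sqrt N$. Together with Lemma 2.1, this proves (4.17). ■
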